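# SELF-CONSISTENT WASSERSTEIN REPAIR AT EVERY SAMPLE SIZE AND TEMPERATURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A self-consistent Wasserstein repair projects scores onto constraints that depend on the decision made from the projected scores. The known global theorem (Anonymous, 2027) gives uniqueness and robustness under a $W_2$ contraction. For hard or low-temperature capacity thresholds on $N$ scores, that hypothesis forces the coupling $S$ between the decision and the active constraints to be $O(N^{-1/2})$. We remove the dependence on sample size and temperature. For vector decisions and any fixed system of linear constraints with a Slater margin, we prove uniqueness, global geometric convergence and $W_\infty$ robustness for all constraint offsets outside a set of relative volume $O(\|S\|)$. No rank condition or Lipschitz bound on the repair is assumed. This order is optimal, already for two block averages and a median threshold. At arbitrary coupling, we bound the expected number of equilibria and their expected feedback amplification. With one nonnegative cap per group, no exceptional set is needed, and we find the exact uniqueness threshold and worst-case amplification. For a cap of at least $\beta$ on the mean of a quantile block $(u_0,u_1]$, the critical coupling is $\min\{\beta,1-u_0/u_1\}$.

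## 1 INTRODUCTION

A guarantee for a batch decision system should survive an increase in the batch size. Suppose a system repairs its scores, accepts the top fraction, and feeds the resulting cutoff back into the repair constraints. In a large batch, one score can move the cutoff a long way while contributing almost nothing to transport cost. A stability argument based on that cost must therefore assume weaker feedback as the batch grows.

We ask: *when is the repair–decision loop well posed uniformly in the number of scores and the sharpness of the decision?*

Write $\mathcal Q$ for the rank-preserving scores in $[0,1]$, $A$ for $k$ linear score summaries, and $\Theta$ for the decision rule. Set

$$P(s,b):=\arg\min_{q\in\mathcal Q,\ Aq\le b}\tfrac12\|q-s\|_W^2,\qquad T(d):=\Theta\big(P(s,r+Sd)\big).\tag{1}$$

We call $r$ the *offset* and $S$ the *coupling*. Anonymous (2027) defines a self-consistent Wasserstein repair (SCWR) equilibrium by

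$$d^\star=T(d^\star),\qquad q^\star=P(s,r+Sd^\star).\tag{2}$$

Their Theorem 3 proves uniqueness, convergence and robustness when $L_PL_\theta<1$, where $L_P$ and $L_\theta$ are the $W$-norm Lipschitz constants of the repair and the decision. Both constants can grow with $N$. Their Theorem 4 identifies the local amplification $(I-J)^{-1}$, with $J=DT(d^\star)$, on a fixed active set.

We make three contributions.

1. We obtain global uniqueness, convergence and robustness with constants independent of $N$, including for hard thresholds and population distributions (Theorem 1). The result excludes an $O(\|S\|)$ fraction of offsets, and this is unavoidable (Proposition 2).
2. Without any smallness assumption, we bound the mean number of equilibria and the mean amplification (Theorem 2).
3. For groupwise caps, we compute the exact boundary of well-posedness and extend the resolvent law to finite perturbations across active sets (Theorems 3 and 4).

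The main argument works with Lagrange multipliers. They control every repaired score, and they are negative subgradients of a convex value function. They can change abruptly, but convexity limits the volume of offsets whose equilibrium is affected.

## 2 Related Work and Positioning

The closest work is Anonymous (2027), from which we take the model. Contraction also underlies uniqueness results in performative prediction (Perdomo et al., 2020), performative scenario optimization (Zhu and Han, 2026), and quasi-variational inequalities (Nesterov and Scrimali, 2011; Wachsmuth, 2019). Wang et al. (2025) treat decision-dependent linear constraints of full row rank and ask whether a Slater condition could suffice. For the repair problem, we show that it suffices for most offsets but cannot suffice for all offsets uniformly in $N$. Lu and Robinson (2008) give local uniqueness conditions for perturbed polyhedral variational inequalities.

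Regularity for almost every parameter is a classical theme (Debreu, 1970; Spingarn and Rockafellar, 1979; Drusvyatskiy and Lewis, 2010). Khanin and Zhang (2012) prove a quantitative Alexandrov theorem for convex functions. Our setting requires a global estimate at a point selected by the feedback loop, so a bound at an independently drawn point does not apply directly.

Table 1: Global uniqueness guarantees for moving constraints.

| Result | Main hypothesis | Hard thresholds, uniformly in $N$ | Offsets covered |
|---|---|---|---|
| Wang et al. (2025) | Full row rank, contraction | – | All |
| Anonymous (2027) | $L_PL_\theta<1$ | – | All |
| Theorem 1 | Slater margin | ✓ | All but $O(\lVert S\rVert)$; order optimal |
| Theorem 4 | Groupwise caps, sharp coupling bound | ✓ | All admissible |

Our tools are borrowed. We use sliding paraboloids from the Alexandrov–Bakelman–Pucci method (Savin, 2007; see also Harvey and Lawson, 2013), the regularization of Lasry and Lions (1986), and the parametrization of Minty (1962). The isotonic formula for constrained Wasserstein projections appears in Pesenti (2021). The proof of Theorem 3 is guided by the identification of isotonic projection with sticky-particle motion (Natile and Savaré, 2009). Our contributions are the resulting equilibrium estimates, their sharpness, and the exact constants for caps.

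## 3 Problem Setup

### 3.1 Quantile coordinates

Groups $g=1,\dots,G$ have positive masses $\pi_g$ summing to one. Let $w$ be the probability measure on $\{1,\dots,G\}\times(0,1]$ equal to $\pi_g\,du$ on group $g$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_W$ for the inner product and norm of $L^2(w)$, and set

$$\mathcal Q=\{q:\ 0\le q\le1,\ \text{each }q_g\text{ is nondecreasing}\}.$$

The base scores $s\in\mathcal Q$ are the group quantile functions. Thus $\|q-s\|_W$ is the groupwise $W_2$ distance, and $\|q-s\|_\infty$ is the largest groupwise $W_\infty$ distance. We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. Cubes are closed and axis-parallel.

### 3.2 Constraints and decision rules

The summaries are $(Aq)_j=\langle a_j,q\rangle$, where $a_1,\dots,a_k$ are left-continuous step functions of arbitrary sign. Put

$$\bar a:=\max_x|(a_1(x),\dots,a_k(x))|.$$

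For quantile-block, trimmed and tail means, $\bar a$ depends on the block masses and not on $N$. A *finite sample* is a step function $s$. Averaging over the cells of a common grid for $s$ and the $a_j$ preserves feasibility and does not increase cost. In that case, (1) is exactly the finite quadratic program of Anonymous (2027).

For capacity $\alpha\in(0,1)$, the smooth rule at temperature $\tau>0$ and the hard rule are defined by

$$\int\frac{dw}{1+e^{-(q-\Theta_\tau(q))/\tau}}=\alpha,\qquad \Theta_0(q)=\inf\{d:w(q>d)\le\alpha\}.$$

More generally, $\Theta:\mathcal Q\to\mathbb R^p$ is a *threshold rule* if, for every constant $e\ge0$ and every $j$,

$$q-q'\le e\quad\Longrightarrow\quad\Theta_j(q)-\Theta_j(q')\le e.\tag{3}$$

Capacity rules satisfy (3), since they preserve order and commute with adding constants. So do vectors of groupwise or multi-tier cutoffs.

**Assumption 1 (Bounded feedback with a margin).** *The rule satisfies $|\Theta(q)-\Theta(q')|\le L\|q-q'\|_\infty$, with $L>0$, and takes values in a compact convex set $\mathcal D\subset\mathbb R^p$ of diameter at most $L$. Offsets range over a cube $R\subset\mathbb R^k$ of side $\rho>0$. There is $\delta>0$ such that every $b\in R+S\mathcal D$ admits $z\in\mathcal Q$ with $Az\le b-\delta\mathbf 1$.*

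The closed convex hull of $\Theta(\mathcal Q)$ always meets the diameter condition. Threshold rules admit $L=\sqrt p$ at every temperature. Every $W$-Lipschitz rule admits $L=L_\theta$.

## 4 Why the Contraction Certificate Fails

**Proposition 1 (Vanishing certified coupling).** *Consider a scalar decision and $N$ equal weights, with $\alpha N\notin\mathbb Z$. If row $j$ is active at two distinct decisions, then for the hard rule*

$$L_PL_\theta\ge\sqrt N\,|S_j|/\|a_j\|_W.$$

*The same bound holds for the lower limit of $L_PL_\theta$ as $\tau\downarrow0$.*

Changing the norm cannot by itself solve the problem, because uniqueness can fail at arbitrarily weak coupling.

**Proposition 2 (Multiplicity at weak coupling).** *Take one group, the hard median rule, and the constraints*

$$2\int_0^{1/2}q\le r_1,\qquad 4\int_{1/4}^{1/2}q\le r_2+\eta d,\qquad r\in R=[\tfrac18,\tfrac14]^2.$$

*For $0<\eta\le1/22$ and every integer $n\ge20/\eta$, there is a sample of $4n$ equally weighted scores for which at least a fraction $\eta/4$ of $R$ has multiple equilibria.*

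Here $k=2$, $L=1$, $\bar a=\sqrt{20}$ and $\delta=\rho=1/8$ are fixed, while $\|S\|=\eta$. Any general theorem that is uniform in $N$ must therefore exclude a fraction of offsets of order $\|S\|$.

## 5 Existence and Global Well-Posedness

The main theorem matches this lower bound.

**Theorem 1 (Global well-posedness at every sample size).** *Under Assumption 1, an equilibrium exists for every $s\in\mathcal Q$ and $r\in R$. Fix $s$ and choose any $K>0$ with $\kappa:=L\bar aK\|S\|<1$. There is a compact set $R_K\subseteq R$ with*

$$\frac{\operatorname{vol}(R\setminus R_K)}{\operatorname{vol}R}\le\frac k\rho\Big(L\|S\|+\frac1{2\delta K}\Big)\tag{4}$$

*such that the following hold for every $r\in R_K$.*

*(i) The equilibrium is unique. From every $d_0\in\mathcal D$, the iteration $d_{t+1}=T(d_t)$ satisfies*

$$|d_t-d^\star|\le\kappa^t|d_0-d^\star|.\tag{5}$$

*(ii) With $q_1=P(s,r+Sd_0)$ the one-shot repair,*

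$$|d^\star-d_0|\le\frac{|d_1-d_0|}{1-\kappa},\qquad\|q^\star-q_1\|_\infty\le\frac{\kappa\,|d_1-d_0|}{L(1-\kappa)}.\tag{6}$$

*(iii) Keep the linear map $A$ and $r,S$ fixed. Replace the scores, group masses and rule by any $\tilde s\in\mathcal Q$, any positive masses $\tilde\pi$, and any $L$-Lipschitz $\tilde\Theta:\mathcal Q\to\mathcal D$. Put*

$$e=\|\tilde s-s\|_\infty+\frac{\bar a}{4\delta}\max_g\Big|1-\frac{\pi_g}{\tilde\pi_g}\Big|,\qquad\zeta=|\tilde\Theta(q^\star)-\Theta(q^\star)|.$$

*Every equilibrium $(\tilde q,\tilde d)$ of the new problem satisfies*

$$|\tilde d-d^\star|\le\frac{L(1+K\bar a^2)e+\zeta}{1-\kappa},\qquad\|\tilde q-q^\star\|_\infty\le\frac{(1+K\bar a^2)e+\kappa\zeta/L}{1-\kappa}.\tag{7}$$

The parameter $K$ is free: it trades the size of the exceptional set against the stability constants. In particular, for $S\ne0$, choosing $\kappa=1/2$ leaves an exceptional fraction of at most

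$$\frac{kL}{\rho}\Big(1+\frac{\bar a}{\delta}\Big)\|S\|.$$

The map $T$ need not be a contraction. The proof shows that it contracts distances to the equilibrium.

A designer can use (4) by tightening a nominal offset $r^0$ to a uniform point of $R=r^0-[0,\rho]^k$. The resulting equilibrium satisfies the nominal constraints at its own decision, including when that decision is a hard threshold.

Part (iii) also covers changes of sample size, atom weights and group composition, which the earlier theorem excludes. For example, suppose the population quantile functions are $C$-Lipschitz, and draw at least $n$ independent scores per group. The Dvoretzky–Kiefer–Wolfowitz inequality $\Pr(\|F_n-F\|_\infty>t)\le2e^{-2nt^2}$ (Massart, 1990) gives

$$\|\tilde s-s\|_\infty\le C\sqrt{\log(2G/\gamma)/(2n)}$$

with probability at least $1-\gamma$. For fixed group masses and $r\in R_K$, all empirical equilibria are then within $O(n^{-1/2})$ of the population equilibrium, with a constant independent of temperature.

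## 6 Feedback Sensitivity at Arbitrary Coupling

Strong feedback can create several equilibria. Their number and amplification still admit bounds independent of $N$. Let $\mathrm{Eq}(r)$ be the set of equilibrium decisions.

**Theorem 2 (Mean multiplicity and amplification).** *Let Assumption 1 hold, with $S$ arbitrary, and let $r$ be uniform on $R$. For every $s\in\mathcal Q$,*

$$\mathbb E\,\#\mathrm{Eq}(r)\le\Big(1+\frac{L\|S\|}{\rho}\Big(1+\frac{\bar a}{4\delta}\Big)\Big)^k.\tag{8}$$

*For a finite sample, almost surely $T$ is differentiable and $I-DT$ is invertible at every equilibrium. Moreover,*

$$\mathbb E\sum_{d\in\mathrm{Eq}(r)}\frac1{|\det(I-DT(d))|}\le\Big(1+\frac{L\|S\|}{\rho}\Big)^k.\tag{9}$$

For a scalar decision, the summand in (9) is the amplification factor $1/|1-\chi|$ of Anonymous (2027).

## 7 Exact Critical Feedback for Groupwise Caps

Proposition 2 places two caps on one group. With one cap per group, the worst case can be determined exactly.

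### 7.1 The gain of one cap

Consider one group and a step function $a\ge0$ with $\int_0^1a=1$. For a floor $\beta\in(0,1)$, define

$$\mathcal E(x,y)=\max_{h\text{ nonincreasing}}\int_x^y(2ah-h^2),\qquad\Lambda(a,\beta)=\sup_{\substack{0\le c<u\le1\\ \int_c^1a>\beta}}\frac{a(u)}{\mathcal E(c,u)+\mathcal E(u,1)}.\tag{10}$$

The maximizer in $\mathcal E(x,y)$ is the nonincreasing least-squares fit to $a$ on $(x,y]$, which is a nonnegative step function. Taking $h=\beta$ shows that $\Lambda\le\|a\|_\infty/\beta^2$.

**Theorem 3 (Exact repair gain).** *For all $s,\tilde s\in\mathcal Q$ and $b'\ge b\ge\beta$,*

$$0\le P(s,b')-P(s,b)\le\Lambda\,(b'-b),\tag{11}$$

$$\|P(\tilde s,b)-P(s,b)\|_\infty\le(1+\Lambda)\|\tilde s-s\|_\infty.\tag{12}$$

*The constant $\Lambda=\Lambda(a,\beta)$ in (11) is the smallest that is valid for all finite samples. For the mean of the block $(u_0,u_1]$,*

$$\Lambda=\max\Big\{\frac1\beta,\ \frac{u_1}{u_1-u_0}\Big\}.\tag{13}$$

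As the multiplier grows, scores move like particles that stick on collision. The gain is the speed of one cluster divided by the total squared speed, and (10) is the largest possible ratio.

### 7.2 A global resolvent law

Now impose $\int_0^1a_gq_g\le r_g+S_gd$ for each group, with every $a_g$ as above. An unconstrained group corresponds to $r_g=1$ and $S_g=0$. Call $d$ *admissible* if all right-hand sides are at least $\beta$.

Put $\Lambda_g=\Lambda(a_g,\beta)$. Let $\mathcal J$ be the compact set of $p\times p$ matrices whose rows lie in

$$\operatorname{conv}\{0,\Lambda_1S_1,\dots,\Lambda_GS_G\},$$

and let $\bar\chi$ be the largest real eigenvalue attained in $\mathcal J$. If $p=1$, or if $S$ is entrywise nonnegative, then

$$\bar\chi=\max\Big\{0,\ \max_g\Lambda_g\sum_jS_{gj}\Big\}.\tag{14}$$

**Theorem 4 (Sharp uniqueness threshold and amplification).**

*(i) Suppose $\bar\chi<1$. For all scores, offsets and threshold rules, there is at most one admissible equilibrium. One exists if $\Theta$ takes only admissible values. Given such an equilibrium and any admissible $d_0$, some $J\in\mathcal J$ satisfies*

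$$d^\star-d_0=(I-J)^{-1}\big(T(d_0)-d_0\big).\tag{15}$$

*The best uniform constant in $|d^\star-d_0|\le\Gamma|T(d_0)-d_0|$ is $\Gamma=\max_{J\in\mathcal J}\|(I-J)^{-1}\|$. Admissible equilibria for two score distributions satisfy*

$$|\tilde d^\star-d^\star|\le\Gamma\sqrt p\,\big(1+\max_g\Lambda_g\big)\|\tilde s-s\|_\infty.\tag{16}$$

*(ii) If $\bar\chi=1$, no finite uniform constant $\Gamma$ exists.*

*(iii) If $\bar\chi>1$, some finite sample, offset and threshold rule have multiple admissible equilibria. For $p=1$, the rule can be a capacity rule, either hard or at any sufficiently small temperature.*

For one block cap and a scalar decision, the condition in (i) reads $S<\min\{\beta,1-u_0/u_1\}$. Take the upper-half mean with $\beta=1/2$. Every $S<1/2$ then gives uniqueness, for all $N$ and $\tau$. In the setting of Proposition 1 with $N=10^4$, the contraction certificate requires $|S|<0.015$.

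## 8 Conclusion

Well-posedness of the repair–decision loop does not require feedback to vanish as the batch grows. A Slater margin gives global uniqueness, convergence and robustness outside a set of offsets of optimal order. For groupwise caps, the guarantee is deterministic, and an explicit isotonic formula locates the point at which it fails.

## LIMITATIONS

The set $R_K$ depends on the scores and the rule, and we give no membership test. An instance certified by $L_PL_\theta<1$ may lie outside it, so that certificate remains useful. The margin assumption excludes equality constraints, and all $k$ offsets are varied. We prove optimality of (4) in its dependence on $\|S\|$ at fixed $\kappa$, but not in the other parameters. Robustness is measured in $W_\infty$; the example in the proof of Proposition 1 rules out an $N$-independent $W_2$ bound for hard thresholds.

## A Complete Proofs

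We use three standard facts (Bauschke and Combettes, 2017; Evans and Gariepy, 1992). Let $\Pi$ be the metric projection onto $\mathcal Q$, and write $\lambda\cdot a=\sum_j\lambda_ja_j$.

**KKT conditions.** If $q=\Pi(s-\lambda\cdot a)$, $\lambda\ge0$, $Aq\le b$ and $\lambda\cdot(b-Aq)=0$, then $q=P(s,b)$. Such a multiplier exists whenever some $z\in\mathcal Q$ has $Az<b$.

**Moreau envelopes.** For convex $h:\mathbb R^k\to\mathbb R$ and $M>0$, the function $\psi(b)=\min_z\{h(z)+\frac M2|b-z|^2\}$ is convex with $M$-Lipschitz gradient. The unique minimizer is $z=b-\nabla\psi(b)/M$, characterized by $M(b-z)\in\partial h(z)$. Almost everywhere, $D^2\psi$ exists, is symmetric, and lies between $0$ and $MI$.

**Area formula.** A Lipschitz map $\Psi$ from an open subset of $\mathbb R^k$ to $\mathbb R^k$ is differentiable almost everywhere and maps null sets to null sets. For measurable $h\ge0$,

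$$\int h\,|\det D\Psi|\,dx=\int\sum_{x\in\Psi^{-1}(r)}h(x)\,dr.$$

### A.1 Reduction to a convex value function

**Lemma 1.** *If $x-x'\le e$ for a constant $e\ge0$, then $\Pi x-\Pi x'\le e$. Thus $\Pi$ preserves order and is nonexpansive in $\|\cdot\|_\infty$.*

*Proof.* This property is well known; we include the argument. Put $q=\Pi x$, $q'=\Pi x'$ and $h=(q-q'-e)_+$. Both $q-h=\min(q,q'+e)$ and $q'+h=\max(q',q-e)$ belong to $\mathcal Q$. Adding the two projection inequalities gives $\langle q-q'-(x-x'),h\rangle\le0$. The left side is at least $\|h\|_W^2$, so $h=0$. □

Write $q_\lambda=\Pi(s-\lambda\cdot a)$. Lemma 1 gives

$$\|q_\lambda-q_{\lambda'}\|_\infty\le\bar a|\lambda-\lambda'|.\tag{17}$$

Let $b\in R+S\mathcal D$, let $\lambda$ be a KKT multiplier, and let $z$ be as in Assumption 1. Complementarity and the projection inequality give

$$\delta\|\lambda\|_1\le\langle\lambda\cdot a,q_\lambda-z\rangle\le\langle s-q_\lambda,q_\lambda-z\rangle\le\tfrac14\|s-z\|_W^2\le\tfrac14.\tag{18}$$

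Set $\ell=1/(4\delta)$ and define, for all $b\in\mathbb R^k$,

$$V(\lambda)=\min_{q\in\mathcal Q}\{\tfrac12\|q-s\|_W^2+\lambda\cdot Aq\},\qquad\varphi(b)=\max_{\lambda\in[0,\ell]^k}\{V(\lambda)-\lambda\cdot b\}.$$

The function $V$ is concave with gradient $Aq_\lambda$. The function $\varphi$ is convex, and $-\partial\varphi(b)$ is the set of maximizers. Hence $-\lambda\in\partial\varphi(b)$ exactly when $\lambda\in[0,\ell]^k$ and

$$(Aq_\lambda-b)\cdot(\lambda'-\lambda)\le0\quad\text{for all }\lambda'\in[0,\ell]^k.\tag{19}$$

Every KKT multiplier lying in $[0,\ell]^k$ satisfies (19).

If $\lambda,\lambda'$ are maximizers for the same $b$, firm nonexpansiveness of $\Pi$ and (19) give

$$\|q_\lambda-q_{\lambda'}\|_W^2\le(\lambda'-\lambda)\cdot A(q_\lambda-q_{\lambda'})\le0.$$

We may therefore define $f(b)=\Theta(q_\lambda)$ using any maximizer. By (17),

$$|f(b)-f(b')|\le L\bar a|y-y'|\quad\text{for all }y\in\partial\varphi(b),\ y'\in\partial\varphi(b').\tag{20}$$

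Since $\partial\varphi$ is bounded and has a closed graph, (20) implies that $f$ is continuous.

By (18), $f(b)=\Theta(P(s,b))$ on $R+S\mathcal D$. For $r\in R$, every solution of $b-Sf(b)=r$ lies in that set. Thus $d\mapsto r+Sd$ is a bijection from $\mathrm{Eq}(r)$ onto these solutions, with inverse $f$.

### A.2 Two volume estimates

**Lemma 2.** *Let $\varphi:\mathbb R^k\to\mathbb R$ be convex, with all subgradients in a cube of side $\ell$. Let $F:\mathbb R^k\to\mathbb R^k$ take values in a cube of side $c$ and satisfy*

$$|F(b)-F(b')|\le\varepsilon|y-y'|\quad\text{for all }y\in\partial\varphi(b),\ y'\in\partial\varphi(b').$$

*Put $\Phi=\mathrm{id}-F$, and let $R$ be a cube of side $\rho$.*

*(i) If $K>0$ and $\varepsilon K\le1$, there is a compact $R_K\subseteq R$ of volume at least $(\rho-c-2\ell/K)_+^k$ with the following property. Each $r\in R_K$ equals $\Phi(b)$ for some $b$ at which $\partial\varphi(b)=\{y\}$ and*

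$$|y'-y|\le K|b'-b|\quad\text{for all }b'\in\mathbb R^k,\ y'\in\partial\varphi(b').\tag{21}$$

*(ii) For every $\varepsilon\ge0$, we have $\int_R\#\Phi^{-1}(r)\,dr\le(\rho+c+\varepsilon\ell)^k$.*

*Proof of (i).* **Step 1: the contact set.** Put $M=K/2$ and

$$h(z)=\max_v\{\varphi(z+v)-\tfrac M2|v|^2\},\qquad\psi(b)=\min_z\{h(z)+\tfrac M2|b-z|^2\}.$$

The maximum is attained because $\varphi$ is Lipschitz. The function $h$ is convex, being a maximum of convex functions. Taking $v=b-z$ shows $\psi\ge\varphi$. Define the closed set $E=\{\psi=\varphi\}$ and the Lipschitz map $Z=\mathrm{id}-\nabla\psi/M$.

Given $z$, let $v$ attain $h(z)$ and put $b=z+v$. Then

$$\psi(b)\le h(z)+\tfrac M2|v|^2=\varphi(b).$$

Hence $b\in E$ and $Z(b)=z$. This proves $Z(E)=\mathbb R^k$.

**Step 2: the estimate at contact points.** At $b\in E$, every subgradient of $\varphi$ is a subgradient of $\psi$. Thus $\partial\varphi(b)=\{y\}$ with $y=\nabla\psi(b)$. For $y'\in\partial\varphi(b')$ and every $x$,

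$$\varphi(b)+y\cdot(b'-b)+y'\cdot(x-b')\le\varphi(x)\le\psi(x)\le\varphi(b)+y\cdot(x-b)+\tfrac M2|x-b|^2.$$

Taking $x=b+(y'-y)/M$ gives $|y'-y|^2\le2M(y'-y)\cdot(b'-b)$. This proves (21).

**Step 3: comparison of Jacobians.** For $b,b'\in E$,

$$|F(b)-F(b')|\le\varepsilon|\nabla\psi(b)-\nabla\psi(b')|\le\tfrac12|b-b'|.\tag{22}$$

So $\Phi$ is injective on $E$. Extend $F|_E$ to a Lipschitz map $\hat F$ on $\mathbb R^k$. Almost every $b\in E$ is a density point of $E$ at which $X=D\hat F(b)$ and the symmetric matrix $U=D^2\psi(b)/M$ exist, with $0\preceq U\preceq I$.

At such a point, every $v$ admits $t_n\downarrow0$ and $v_n\to v$ with $b+t_nv_n\in E$. The first inequality in (22) then gives $|Xv|\le\frac12|Uv|$ for all $v$. Therefore $X=YU$ for a matrix $Y$ with $\|Y\|\le\frac12$, and

$$\det(I-X)=\det(I-U^{1/2}YU^{1/2}).$$

Write the last matrix as $H+H'$, with $H$ symmetric and $H'$ skew-symmetric. Then $H\succeq I-U/2\succ0$. The matrix $H^{-1/2}H'H^{-1/2}$ is skew-symmetric, so its nonzero eigenvalues form imaginary conjugate pairs. It follows that $\det(H+H')\ge\det H$. Consequently,

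$$\det(I-X)\ge\det H\ge\det(I-U)=|\det DZ(b)|.\tag{23}$$

**Step 4: volume.** On $E$, the difference $\Phi-Z=\nabla\psi/M-F$ lies in a fixed cube $C$ of side $c+2\ell/K$. If this side is at least $\rho$, take $R_K=\varnothing$. Otherwise, $R'=\{z:z+C\subseteq R\}$ is a cube of side $\rho-c-2\ell/K$.

The set $E'=E\cap Z^{-1}(R')$ is compact, because $b-Z(b)$ is bounded on $E$. Step 1 gives $Z(E')=R'$. Set $R_K=\Phi(E')\subseteq R$. Injectivity, the area formula and (23) yield

$$\operatorname{vol}R_K=\int_{E'}\det(I-X)\ge\int_{E'}|\det DZ|\ge\operatorname{vol}R'.$$

*Proof of (ii).* If $\varepsilon=0$, then $F$ is constant and the claim is immediate. Otherwise, put

$$B(x)=\arg\min_b\{\varepsilon\varphi(b)+\tfrac12|x-b|^2\},\qquad u(x)=x-B(x).$$

The map $B$ is onto, and $u(x)\in\varepsilon\,\partial\varphi(B(x))$. Hence

$$|F(B(x))-F(B(x'))|\le|u(x)-u(x')|.$$

In particular, $\Psi:=\Phi\circ B=\mathrm{id}-u-F\circ B$ is Lipschitz.

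At almost every $x$, the matrix $Du$ has an orthonormal eigenbasis $v_i$ with eigenvalues $\mu_i\in[0,1]$, and

$$|D\Psi\,v_i|\le(1-\mu_i)+\mu_i=1.$$

Hadamard's inequality gives $|\det D\Psi|\le1$. Since $x-\Psi(x)$ lies in a fixed cube of side $c+\varepsilon\ell$, the area formula yields

$$\int_R\#\Phi^{-1}(r)\,dr\le\int_R\#\Psi^{-1}(r)\,dr\le\operatorname{vol}\Psi^{-1}(R)\le(\rho+c+\varepsilon\ell)^k.\qquad\square$$

### A.3 Proof of Theorem 1

The map $T(d)=f(r+Sd)$ is a continuous self-map of $\mathcal D$, so Brouwer's theorem gives existence.

By (20), Lemma 2 applies with

$$F=Sf,\qquad c=L\|S\|,\qquad\varepsilon=L\bar a\|S\|,\qquad\ell=1/(4\delta).\tag{24}$$

Here $\varepsilon K=\kappa<1$. The inequality $(1-x)_+^k\ge1-kx$ for $x\ge0$ gives (4).

Fix $r\in R_K$. Let $b^\star=r+Sd^\star$ be the point supplied by Lemma 2(i), and let $\lambda^\star$ be its multiplier. For every $d\in\mathcal D$, (17) and (21) give

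$$\|P(s,r+Sd)-q^\star\|_\infty\le\bar aK\|S\|\,|d-d^\star|=\frac\kappa L|d-d^\star|.\tag{25}$$

Thus $|T(d)-d^\star|\le\kappa|d-d^\star|$, which proves uniqueness and (5). Next,

$$|d^\star-d_0|\le\kappa|d^\star-d_0|+|d_1-d_0|.$$

Together with (25), this proves (6).

For (iii), note that $\Pi$ acts separately on each group and does not depend on the group masses. In the new inner product, $A$ is represented by $\tilde a_j=(\pi_g/\tilde\pi_g)a_j$ on group $g$. Hence $\tilde q=\Pi(\tilde s-\tilde\lambda\cdot\tilde a)$ for a KKT multiplier $\tilde\lambda$. Applying (18) to the new problem gives $\|\tilde\lambda\|_1\le\ell$.

Set

$$q'=\Pi(s-\tilde\lambda\cdot a),\qquad b'=r+S\tilde d+A(q'-\tilde q).$$

Lemma 1 gives $\|q'-\tilde q\|_\infty\le e$. Also $Aq'-b'=A\tilde q-r-S\tilde d$, so $\tilde\lambda$ is a KKT multiplier for the original scores at $b'$. By (19), $-\tilde\lambda\in\partial\varphi(b')$. Estimate (21) holds on all of $\mathbb R^k$, and therefore

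$$|\tilde\lambda-\lambda^\star|\le K\big(\|S\|\,|\tilde d-d^\star|+\bar ae\big).$$

Using (17), we obtain

$$\|\tilde q-q^\star\|_\infty\le(1+K\bar a^2)e+\frac\kappa L|\tilde d-d^\star|.$$

Finally, $|\tilde d-d^\star|\le L\|\tilde q-q^\star\|_\infty+\zeta$. Solving these two inequalities gives (7). □

### A.4 Proof of Theorem 2

Lemma 2(ii), with the constants (24), gives (8).

For a finite sample, $P(s,\cdot)$ is the solution map of a strictly convex parametric quadratic program. It is continuous and piecewise affine on its feasible domain, hence Lipschitz on the open convex set $\Omega=R+S\mathcal D+(-\delta,\delta)^k$. On $\Omega$, define the Lipschitz map $\Phi_0(b)=b-S\Theta(P(s,b))$.

By the area formula, the points where $\Theta\circ P(s,\cdot)$ is not differentiable, or where $D\Phi_0$ is singular, have a null image under $\Phi_0$. At every other equilibrium point $b=r+Sd$, the identity $\det(I-XY)=\det(I-YX)$ gives

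$$\det D\Phi_0(b)=\det(I-DT(d)).$$

Apply the area formula with $h=1/|\det D\Phi_0|$ on these points of $\Phi_0^{-1}(R)$, and $h=0$ elsewhere. The integral over $R$ of the sum in (9) is then at most

$$\operatorname{vol}\Phi_0^{-1}(R)\le\operatorname{vol}(R+S\mathcal D)\le(\rho+L\|S\|)^k.\qquad\square$$

### A.5 Proof of Proposition 1

If row $j$ is active at $d$ and $d'$, with repairs $q$ and $q'$, then

$$|S_j|\,|d-d'|=|\langle a_j,q-q'\rangle|\le\|a_j\|_W\|q-q'\|_W.$$

Hence $L_P\ge|S_j|/\|a_j\|_W$.

Now take two $\{0,1\}$-valued elements of $\mathcal Q$ that differ in one atom and have $\lfloor\alpha N\rfloor$ and $\lceil\alpha N\rceil$ ones. Their distance is $N^{-1/2}$, and their hard thresholds are $0$ and $1$. Thus $L_\theta\ge\sqrt N$.

For the smooth rule, dominated convergence shows that

$$w(q>d)<\alpha<w(q\ge d)\quad\Longrightarrow\quad\Theta_\tau(q)\to d\ \text{ as }\tau\downarrow0.\tag{26}$$

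This applies to both elements. □

### A.6 Proof of Proposition 2

Let $s=1/2$ on the first $2n-1$ atoms and $s=1$ on the rest. The decision is $q_{2n}$. We construct two KKT points whenever

$$0.55\,\eta\le r_1-r_2\le0.6\,\eta.\tag{27}$$

**Multiplier on the first row.** Subtract $\frac12+\frac1{4n}-r_1>0$ from the first $2n$ scores. The result lies in $\mathcal Q$. Its two summaries are $r_1$ and $r_1+\frac1{4n}$, and its decision is

$$d=\tfrac12+r_1-\tfrac1{4n}>0.6.$$

The second constraint holds because $\eta d-\frac1{4n}\ge\frac58\eta-\frac1{2n}\ge0.6\,\eta$. This is an equilibrium.

**Multiplier on the second row.** Subtract $\nu\in[0,1-\frac1{2n}]$ from atoms $n+1,\dots,2n$ and project. The first $2n-1$ atoms pool at a value $x$, and atom $2n$ has value $d'$, where

$$x=\tfrac12-\nu\,\tfrac{n-1}{2n-1},\qquad d'=1-\nu,\qquad d'/2\le x\le d'.$$

The summaries satisfy $m_1\le m_2$ and $d'/2\le m_2\le d'$. The continuous quantity $m_2-\eta d'$ exceeds $1/4$ at $\nu=0$ and is below $1/8$ at the other endpoint. Choose $\nu$ so that it equals $r_2$. Then

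$$d'\le\frac{r_2}{1/2-\eta}\le0.55,\qquad m_1\le r_2+0.55\,\eta\le r_1.$$

This is a second equilibrium.

For uniform $r\in R$, the difference $r_1-r_2$ has density $64(\frac18-t)$ at $t\in[0,\frac18]$. So (27) has probability at least $3.2\,\eta\,(\frac18-0.6\,\eta)\ge\eta/4$. □

### A.7 Proof of Theorem 3

**Upper bound.** The map $P(\cdot,b)$ is $L^2$-nonexpansive, and (11) is preserved by $L^2$ limits. We may therefore assume that $s$ is a step function.

Put $q(t)=\Pi(s-ta)$ and $m(t)=\langle a,q(t)\rangle$ for $t\ge0$. Both are continuous and piecewise affine in $t$, and both are nonincreasing by Lemma 1. By the KKT conditions, $P(s,b)=q(t_b)$, where $t_b=\min\{t\ge0:m(t)\le b\}$. Since $s-ta\le1$, dropping the constraint $q\le1$ does not change the projection.

Apart from finitely many times, $t<t_b$ lies in an open interval on which the zero set $(0,c]$ and the positive level intervals of $q(t)$ are fixed. There,

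$$\int_c^1a\ge m(t)>b\ge\beta.$$

Let $B$ be a positive level interval, and let $B'$ be an initial subinterval of $B$. The directions $\pm\mathbf 1_B$ and $-\mathbf 1_{B'}$ are feasible. The projection inequality gives

$$q(t)|_B=\operatorname{avg}_B(s-ta)\le\operatorname{avg}_{B'}(s-ta).$$

As $s$ is nondecreasing and $t>0$, this implies

$$\operatorname{avg}_{B'}a\le\operatorname{avg}_Ba.\tag{28}$$

The speed $v=-\dot q(t)$ equals $\operatorname{avg}_Ba$ on each $B$ and vanishes on $(0,c]$. Hence $-\dot m=\langle a,v\rangle=\|v\|_W^2$.

By (28), the primitive of $a-v$ started at the left end of $B$ is nonpositive, and it vanishes at both ends. Integration by parts gives $\int_B(a-v)h\le0$ for every nonincreasing step function $h$. On any union $(x,y]$ of consecutive positive level intervals, the maximizer $h$ in (10) therefore satisfies

$$\mathcal E(x,y)\le\int_x^y(2vh-h^2)\le\int_x^yv^2.$$

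Let $u$ be the right endpoint of $B$. By (28), the average of $a$ on each terminal subinterval of $B$ is at least $v|_B$. Thus $v|_B\le a(u)$, and

$$0\le v|_B\le a(u)\le\Lambda\big(\mathcal E(c,u)+\mathcal E(u,1)\big)\le\Lambda\|v\|_W^2=-\Lambda\dot m.$$

Integrating from $t_{b'}$ to $t_b$ proves (11), since $m(t_{b'})-m(t_b)\le b'-b$.

**Change of scores.** Let $q,\tilde q$ be the two repairs, with multipliers $t,\tilde t$, and put $e=\|\tilde s-s\|_\infty$. If $t=\tilde t$, Lemma 1 proves (12). Otherwise, assume by symmetry that $\tilde t<t$, so $\langle a,q\rangle=b$.

The function $q'=\Pi(s-\tilde ta)$ satisfies $q'\ge q$ and $\|q'-\tilde q\|_\infty\le e$. Hence $b'=\langle a,q'\rangle$ lies in $[b,b+e]$, and $q'=P(s,b')$. Now (11) gives (12).

**Sharpness.** Fix $0<\gamma<\Lambda$ and a pair $(c,u)$ whose ratio in (10) exceeds $\gamma$. Choose $\epsilon>0$ so that $c<u-\epsilon$ and $a$ is constant on $B=(u-\epsilon,u]$.

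Let $s=0$ on $(0,c]$. On $(c,u-\epsilon]$, $B$ and $(u,1]$, give $s$ three strictly increasing constant values in $(0,1)$. Take them close enough to $1$ that $\langle a,s\rangle>\beta$. Let $v=0$ on $(0,c]$, and let $v$ be the nonincreasing fit to $a$ on each of the other three intervals.

For small $t>0$, the function $s-tv$ solves the projection problem separately on each interval and belongs to $\mathcal Q$. Thus $q(t)=s-tv$ and $m(t)=\langle a,s\rangle-t\|v\|_W^2$. For $b$ in an open subinterval of $(\beta,1)$, the set $B$ is therefore a positive level set of $P(s,b)$. Its value is affine in $b$, with slope

$$\frac{a(u)}{\mathcal E(c,u-\epsilon)+\epsilon a(u)^2+\mathcal E(u,1)}.$$

Extending a nonnegative nonincreasing fit by zero shows that $\mathcal E(c,u-\epsilon)\le\mathcal E(c,u)$. The slope thus exceeds $\gamma$ for small $\epsilon$.

**Block means.** Only $u\in(u_0,u_1]$ contributes to (10). The fit on $(c,u]$ is the mean of $a$, and the fit on $(u,1]$ is $a$ itself.

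If $c\ge u_0$, the ratio is $1/\int_c^1a$, with supremum $1/\beta$. If $c<u_0$, it is

$$\frac{u_1-u_0}{(u-u_0)^2/(u-c)+u_1-u}.$$

The denominator is smallest at $c=0$, where it equals $u_1-2u_0+u_0^2/u$. This is minimized at $u=u_1$, which gives (13). □

### A.8 Proof of Theorem 4

Formula (14) is immediate for $p=1$. For nonnegative $S$, the largest row sum bounds every eigenvalue, and a matrix with identical rows attains the bound.

**Secants.** Let $d,d'$ be admissible. By (11), the change in the repair of group $g$ lies pointwise between $0$ and $\Lambda_gS_g(d-d')$. By (3), each coordinate of $T(d)-T(d')$ lies in the convex hull of these $G+1$ numbers. Hence

$$T(d)-T(d')=J(d-d')\quad\text{for some }J\in\mathcal J.\tag{29}$$

If $\bar\chi<1$, every $I-J$ is invertible. Then (29) gives uniqueness and (15). It also makes $T$ continuous. When $\Theta$ takes admissible values, Brouwer's theorem on the closed convex hull of $\Theta(\mathcal Q)$ gives existence. For (16), apply (15) to the scores $\tilde s$ with $d_0=d^\star$, and use (12) and (3).

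**Realization.** Fix $J\in\mathcal J$ and $t\in(0,1)$. Write row $j$ of $J$ as $\sum_gh_{jg}\Lambda_gS_g$, with $h_{jg}\ge0$ and $\sum_gh_{jg}\le1$.

For each group, the sharpness construction in A.7 supplies a finite sample, a level set $B_g$, and a cap $b_g>\beta$. Near $b_g$, the repaired value on $B_g$ is affine with slope $\gamma_g\ge t\Lambda_g$. Define

$$\Theta_j(q)=\sum_gh_{jg}\frac{t\Lambda_g}{\gamma_g}\operatorname{avg}_{B_g}q_g,\qquad d^\star=\Theta(P(s,b)),\qquad r=b-Sd^\star.$$

This is a threshold rule. On an admissible neighborhood of $d^\star$,

$$T(d)=d^\star+tJ(d-d^\star).$$

If $\bar\chi<1$, letting $t\uparrow1$ proves optimality of $\Gamma$. If $\bar\chi=1$, choose $J$ with eigenvalue $1$; the amplification is at least $1/(1-t)$. If $\bar\chi>1$, choose $J$ with eigenvalue $\bar\chi$ and take $t=1/\bar\chi$. This produces a segment of equilibria.

**Capacity rules.** Suppose $p=1$ and $S_g\Lambda_g>1$. Use the construction of A.7 in group $g$, with $B=(u-\epsilon,u]$ and slope greater than $1/S_g$. Give all other groups zero scores and sufficiently large offsets. Take $\alpha=\pi_g(1-u+\epsilon/2)$.

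On the interval of caps from A.7, the hard threshold equals the value on $B$. As a function of the cap $b$ of group $g$,

$$\Phi(b)=b-S_g\Theta(P(s,b))$$

therefore satisfies $\Phi(b_1)>\Phi(b_2)$ for some $\beta<b_1<b_2$. By (26), the same inequality holds at all sufficiently small temperatures.

The function $\Phi$ is continuous and tends to $+\infty$. So some $b_3>b_2$ has $\Phi(b_3)=\Phi(b_1)$. With $r_g=\Phi(b_1)$, the caps $b_1$ and $b_3$ give two distinct admissible equilibria. □
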